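\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\mael}{\textbf{MAEL}(CD)}
\newcommand{\K}{\mathbf{K}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Satisfiability threshold for random wide-clause formulae of the
multi-agent epistemic logic with common knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We locate, asymptotically in the clause width, the satisfiability
threshold for random formulae of the epistemic logic \mael\ with $g$
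agents. The formulae assert common knowledge of $\alpha 2^{(g+1)k}n$
random clauses over $n$ atoms. Each clause has $k$ propositional
literals and, for each agent, $k$ literals saying that the agent does
or does not know the value of an atom. Put
\[
 \alpha_g=(g-1)\ln\bigl(1+2^{1/(g-1)}\bigr).
\]
For $g\ge3$ and $k$ large enough in terms of $g$ and $\alpha$, the
formula is, with high probability, satisfiable if $\alpha<\alpha_g$ and
unsatisfiable if $\alpha>\alpha_g$. The same holds for $g=2$, except
that our proof of satisfiability then needs $k$ to be at least a large
multiple of $\ln n$. In the unsatisfiable case, type elimination closes
within $\lceil2/(\alpha-\alpha_g)\rceil$ rounds. For $g\ge3$, adding
literals for distributed knowledge leaves the normalized threshold
unchanged.
\end{abstract}

\section{Introduction}

The worst-case complexity of reasoning about group knowledge is well
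understood. Satisfiability with common knowledge is
\textbf{ExpTime}-complete for two or more agents~\cite{HM92}, and
Goranko and Shkatov~\cite{GS08} have given an incremental tableau for
the logic \mael, which also has distributed knowledge. They advocate
their procedure on the grounds that most inputs are far easier than the
worst case. This raises the question of what a typical input is like:
when is it satisfiable, and when does the answer depend on the
elimination phase of the tableau?

The question requires a distribution on formulae. The uniform
distribution on syntax trees is of little use, since such trees
simplify to bounded expected size~\cite{KNR19}. Experimental work on
modal provers has used random sets of modal clauses instead. Giunchiglia
and Sebastiani~\cite{GiSe96} observed a transition from satisfiability
to unsatisfiability as clauses are added. Hustadt and
Schmidt~\cite{HS97} found that many such formulae fail for purely
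propositional reasons, and later generators were designed to avoid
this~\cite{PSS03}. For propositional $k$-CNF the threshold density is
$2^k\ln2-O(k)$, by a theorem of Achlioptas and Peres~\cite{AP04}, and it
is known exactly for large $k$~\cite{DSS22}. To our knowledge, there is
no comparable theorem for a transition that is modal in nature.

In the present paper we prove one for formulae $\C\Phi$, where $\Phi$ is
a random set of clauses about atoms and about which agents know their
values. Every clause has the same number $k$ of literals of each kind,
as in the model of Chen and Interian for quantified Boolean
formulae~\cite{CI05}. We normalize the density $\alpha$ so that a fixed
truth assignment satisfies $\Phi$ with probability about
$e^{-\alpha n}$. For $g\ge3$ agents and large $k$, the following hold
with high probability.

\begin{enumerate}
\item If $\alpha<\alpha_g$, then $\C\Phi$ is satisfiable. For
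  $\alpha>\ln2$, the number of states that it requires tends to
  infinity with $k$.
\item If $\alpha>\alpha_g$, then $\C\Phi$ is refuted by a number of
  elimination rounds that does not depend on $n$ or $k$. Yet $\Phi$ is
  propositionally consistent as long as $\alpha<(g+1)\ln2$.
\end{enumerate}

For three agents, the three constants are $\ln2$, $\ln(3+2\sqrt2)$ and
$\ln16$. For two agents they are $\ln2$, $\ln3$ and $\ln8$, but in that
case we prove satisfiability up to $\alpha_2$ only for clauses of at
least logarithmic width.

The main difficulty is to prove satisfiability. The usual second moment
method counts solutions of a fixed shape, whereas the shape of a Kripke
model is not known in advance and its size may be exponential. We apply
the method only to short walks between solutions of $\Phi$. This shows
that, with suitable weights, the solutions form a graph in which small
sets expand, and expansion forces elimination to stop early. Weighting
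solutions to reduce their correlations is an idea of~\cite{AP04};
clause distributions with vanishing low-order correlations also occur
in the study of planted formulae~\cite{FPV15}. The proof of
unsatisfiability uses frozen variables, as in~\cite{AR09,BDSZ16}.
Probabilistic questions about modal logic of a different nature are
studied in~\cite{HK94}, where the model is random, and in~\cite{KKW26},
which concerns the density of interpolants.

\section{Syntax, semantics and random formulae}

\subsection{Syntax and semantics}

Fix a set $\Sigma$ of $g\ge2$ agents. Formulae of \mael\ are built from
atoms by Boolean connectives and the operators $\K_a$ ($a\in\Sigma$),
$\D$ and $\C$. A \emph{model} consists of a non-empty set of states, a
valuation, and an equivalence relation $R_a$ for each agent. The
operators $\K_a$, $\D$ and $\C$ are the box modalities of $R_a$, of
$R_D=\bigcap_aR_a$, and of the transitive closure of $\bigcup_aR_a$,
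respectively.

We write $\W_ap$ for $\K_ap\vee\K_a\neg p$ (``$a$ knows whether $p$'').
The \emph{basic formulae} come in $g+1$ \emph{kinds}: the atoms
$p_1,\dots,p_n$, and, for each agent $a$, the formulae
$\W_ap_1,\dots,\W_ap_n$. A \emph{literal} is a basic formula or its
negation.

Note that $\K_ap$ is equivalent to $p\wedge\W_ap$. Hence, by naming
subformulae with new atoms, every formula $\C\varphi$ with $\varphi$
free of $\C$ and $\D$ can be turned into an equisatisfiable formula
$\C\Phi$, where $\Phi$ is a conjunction of clauses of such literals.

\subsection{Random formulae}

\begin{definition}
A \emph{random clause} is a disjunction of $k$ literals of each kind,
whose indices and signs are all uniform and independent. The
\emph{random formula of density $\alpha>0$} is $\C\Phi$, where $\Phi$ is
a conjunction of $m=\lfloor\alpha2^{(g+1)k}n\rfloor$ independent random
clauses.
\end{definition}

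Throughout, $g$ and $\alpha$ are fixed and $n\to\infty$, while $k$ may
be constant or depend on $n$. We abbreviate ``with probability tending
to $1$'' to \emph{w.h.p.} Constants implicit in $O(\cdot)$ depend on
neither $n$ nor $k$. Our goal is the following theorem.

\begin{theorem}\label{thm:main}
Let $g\ge2$ and $\alpha\ne\alpha_g$. There is $k_0=k_0(g,\alpha)$ such
that:
\begin{enumerate}
\item if $\alpha>\alpha_g$ and $k\ge k_0$, then $\C\Phi$ is w.h.p.\
  unsatisfiable;
\item if $\alpha<\alpha_g$, and either $g\ge3$ and $k\ge k_0$, or $g=2$
  and $k\ge k_0\ln n$, then $\C\Phi$ is w.h.p.\ satisfiable.
\end{enumerate}
\end{theorem}

In particular, the threshold is exactly $\alpha_g$ if $g\ge3$ and
$k\to\infty$ arbitrarily slowly, or if $g=2$ and $k/\ln n\to\infty$.

Put $\lambda=e^{\alpha_g}=(1+2^{1/(g-1)})^{g-1}$. As $(1+y)^2>4y$ for
$y>1$, we have
\begin{equation}\label{eq:lambda}
 \lambda>2^{g-1}\qquad\text{and}\qquad\lambda^2>2^{2g-1}\ge2^{g+1}.
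\end{equation}

\section{Types and their elimination}

We first replace models by sets of truth assignments. These play the
role that Hintikka structures play in~\cite{GS08}.

\begin{definition}
A \emph{type} $x$ is a truth assignment to the $(g+1)n$ basic formulae.
We describe it by its \emph{valuation} $v(x)\in\{0,1\}^n$ and the sets
$u_a(x)=\{i\mid x\text{ makes }\W_ap_i\text{ false}\}$. The
\emph{$a$-view} $Q_a(x)$ is the subcube of $\{0,1\}^n$ consisting of the
vectors that agree with $v(x)$ outside $u_a(x)$. A \emph{solution} is a
type that satisfies $\Phi$ propositionally.
\end{definition}

Thus $u_a(x)$ is the set of free coordinates of $Q_a(x)$.

\begin{definition}
A set $S$ of types \emph{supports} $x$ if, for all $a\in\Sigma$ and
$i\in u_a(x)$, there is $y\in S$ with $Q_a(y)=Q_a(x)$ and
$v_i(y)\ne v_i(x)$. It is \emph{self-supporting} if it supports all its
members.
\end{definition}

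\begin{lemma}\label{lem:types}
$\C\Phi$ is satisfiable iff there is a non-empty self-supporting set of
solutions.
\end{lemma}

\begin{proof}
Suppose $\C\Phi$ holds at a state. The types of the states reachable
from it are solutions. At each such state, $u_a$ consists of the indices
of the atoms that are not constant on the $R_a$-class. So states in the
same $R_a$-class have the same $a$-view, and the set of types is
self-supporting.

Conversely, take a self-supporting set of solutions as the set of
states, with the valuations $v(x)$, and let $R_a$ be equality of
$a$-views. Then $\W_ap_i$ holds at $x$ iff $i\notin u_a(x)$. Hence
$\Phi$ holds everywhere.
\end{proof}

Let $S_0$ be the set of solutions, and let $S_{r+1}$ consist of the
members of $S_r$ that $S_r$ supports. This is type elimination in the
sense of Pratt~\cite{Pr79}; a round is the analogue of a parallel
application of rule (E2) of~\cite{GS08}. By Lemma~\ref{lem:types},
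$\C\Phi$ is unsatisfiable iff some $S_r$ is empty.

\begin{example}
Let $\Sigma=\{a,b\}$ and
$\Phi=(p\leftrightarrow\neg\W_ap)\wedge\neg\W_bp$. There are two
solutions, one for each value of $p$. The first round removes the one
with $p$ true, since no other solution has its $a$-view. The remaining
one then loses its witness for $b$. So $S_2=\emptyset$.
\end{example}

We close this section with some elementary estimates. Put
$\sigma=2^{-(g+1)k}$, so that $\alpha n-1<m\sigma\le\alpha n$. Whatever
the indices in a random clause are, a given type falsifies it with
probability $\sigma$. For a set $B$ of basic formulae, let $A(B)$ be the
probability that a random clause \emph{avoids} $B$, that is, mentions no
member of $B$. Then $A(B)\le e^{-k|B|/n}$.

Let $x\sd y$ be the set of basic formulae on which $x$ and $y$ differ.
Given $\eps>0$, call $x$ and $y$ \emph{near} if $|x\sd y|\le\eps n$, and
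\emph{far} otherwise. Both falsify a random clause with probability
$\sigma A(x\sd y)$. So for $N$ pairwise far types,
\begin{gather}
 \Pr[\text{one of them falsifies a random clause}]
   \ge\sigma(N-N^2e^{-\eps k}),\label{eq:union}\\
 \Pr[\text{all are solutions}]
   \le e^N\exp\bigl(-\alpha n(N-N^2e^{-\eps k})\bigr).\label{eq:far}
\end{gather}
Finally, fix a function $\tau$, with $\tau(\eps)\to0$ as $\eps\to0$,
such that a set of size at most $(g+2)n$ has at most $e^{\tau(\eps)n}$
subsets of size at most $\eps n$.

\section{Unsatisfiability above the threshold}

\subsection{Frozen formulae}

An agent's ignorance might be witnessed by many solutions, each
differing only slightly from the given one. We first show that this can
account for very few atoms. For a solution $x$, let $L(x)$ be the union
of the sets $x\sd y$ over all solutions $y$ near $x$. The factor $2$
below also appears in the analysis of the freezing transition
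in~\cite{BDSZ16}.

\begin{lemma}\label{lem:frozen}
Suppose $e^{2\alpha}>2^{g+1}$. There is $\eps>0$ such that, for every
$\delta\in(0,\eps]$ and all sufficiently large $k$, w.h.p.\ every
solution $x$ has $|L(x)|\le\delta n$.
\end{lemma}

\begin{proof}
Choose an integer $T\ge2$, and then $\eps$, so that
\begin{equation}\label{eq:T}
 \alpha\Bigl(2-\frac{1+\ln T}{T}\Bigr)>(g+1)\ln2+2T\tau(2\eps).
\end{equation}
Let $k$ be so large that $e^{-k\delta}\le1/T$.

Suppose that $|L(x)|>\delta n$. Start with $U_0=\emptyset$ and put
$U_r=U_{r-1}\cup(x\sd y_r)$, where $y_1,y_2,\dots$ lists the solutions
near $x$. Stop when the size first exceeds $\delta n$. The last set $U$
has $|U|\le2\eps n$ and $A(U)\le1/T$.

For $1\le l<T$, let $r_l$ be the least $r$ with $A(U_r)\le1-l/T$. Keep
only the sets with indices $0$, $r_l-1$ and $r_l$. We get a chain
$\emptyset=B_0\subseteq\dots\subseteq B_s$ with $s<2T$. Write
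$A_j=A(B_j)$, so that $A_s\le1/T$. Call step $j$ \emph{single} if
$B_{j-1}$ and $B_j$ were consecutive in the original chain. Any other
step crosses none of the levels $1-l/T$, so it has
$A_{j-1}-A_j\le1/T$ and $A_j>1/T$.

Let $z_j$ be $x$ with the values on $B_j\setminus B_{j-1}$ reversed. Let
$\mathcal F_0$ be the set of clauses falsified by $x$. For $j\ge1$, let
$\mathcal F_j$ be the set of clauses that avoid $B_{j-1}$, do not avoid
$B_j$, and are falsified by $z_j$. If step $j$ is not single, we also
require that exactly one literal occurrence comes from $B_j$. These sets
of clauses are pairwise disjoint.

No member of any $\mathcal F_j$ occurs in $\Phi$. This is clear for
$j=0$. For a single step, the solution added at that step agrees with
$z_j$ outside $B_{j-1}$. For any other step, the one member of $B_j$ in
the clause lies in some $x\sd y_r\subseteq B_j$, and $y_r$ agrees with
$z_j$ on the clause.

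For a single step, $\mathcal F_j$ has probability $\sigma(A_{j-1}-A_j)$.
For any other step, condition on avoiding $B_{j-1}$. The indices of the
literals remain independent, and at least one literal comes from $B_j$
with probability $\xi_j=1-A_j/A_{j-1}$. Conditioning on the first such
literal shows that there are two with probability at most $\xi_j^2$. So
$\mathcal F_j$ has probability at least
\[
 \sigma(A_{j-1}-A_j)(1-\xi_j)\ge
 \sigma\Bigl(A_{j-1}-A_j-\frac1T\ln\frac{A_{j-1}}{A_j}\Bigr).
\]
The logarithms for these steps sum to at most $\ln T$. Hence
$\bigcup_j\mathcal F_j$ has probability at least
$\sigma(2-(1+\ln T)/T)$.

This union is determined by $x$, the chain, and the list of single
steps. There are $O(2^{(g+1)n}e^{2T\tau(2\eps)n})$ choices for these. By
\eqref{eq:T} and the union bound, w.h.p.\ $\Phi$ has a clause in every
such union of that probability.
\end{proof}

\subsection{Following the best-informed agent}

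From a type that survives many rounds we extract a sequence of pairwise
far solutions. Whenever possible, we leave a type through the view of
the agent who knows most, among those other than the agent through
whose view we arrived. There are few sequences of this form.

\begin{theorem}\label{thm:upper}
Let $g\ge2$, $\alpha>\alpha_g$ and
$t=\lceil2/(\alpha-\alpha_g)\rceil$. For all sufficiently large $k$,
w.h.p.\ $S_t=\emptyset$.
\end{theorem}

\begin{proof}
By \eqref{eq:lambda}, Lemma~\ref{lem:frozen} applies. Take its $\eps$,
and choose $\delta\le\eps$ so small that
\begin{equation}\label{eq:delta}
 2^{g-1}e^{\tau(\delta)}\le\lambda\qquad\text{and}\qquad
 2e^{g\tau(t\delta)}\le\lambda.
\end{equation}
Assume the conclusion of that lemma, and suppose $S_t\ne\emptyset$.

We construct pairwise far types $x_j\in S_{t-j+1}$ and agents $a_j$,
starting from any $x_1\in S_t$ and any $a_1$. Put
\[
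 N_{j,a}=\{y\in S_{t-j}\mid Q_a(y)=Q_a(x_j)\}.
\]
Then $u_a(x_j)$ is exactly the set of coordinates on which the
valuations in $N_{j,a}$ are not all equal. Given $x_1,\dots,x_j$ with
$j<t$, call a type \emph{new} if it is far from all of them. Let $b_j$
be the first agent that minimizes $|u_b(x_j)|$ among $b\ne a_j$.
\begin{itemize}
\item[(a)] If $N_{j,b_j}$ has a new member, take it as $x_{j+1}$ and put
  $a_{j+1}=b_j$.
\item[(b)] Otherwise, if some $N_{l,a}$ with $l\le j$ has a new member,
  take it as $x_{j+1}$ and put $a_{j+1}=a$.
\item[(c)] Otherwise, stop.
\end{itemize}
In case (b), the set $u_{b_j}(x_j)$ differs in at most $\delta n$
elements from $\emptyset$ or from some $u_{b_j}(x_l)$ with $l<j$.
Indeed, if a member of $N_{j,b_j}$ is near such an $x_l$, then it
differs from $x_l$ only on $L(x_l)$. If not, all members are near $x_j$,
so their valuations vary only on $L(x_j)$.

\emph{Sequences of length $t$.} There are $g4^n$ choices for $a_1$,
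$u_{a_1}(x_1)$ and $v(x_1)$. At step $j<t$ we specify the sets
$u_b(x_j)$ for $b\ne a_j$, followed by $a_{j+1}$,
$u_{a_{j+1}}(x_{j+1})$ and $v(x_{j+1})$. In case (a), the number of
choices is at most
\[
 \sum_{(u_b)_{b\ne a_j}}2^{\min_b|u_b|}\le
 \sum_{(u_b)_{b\ne a_j}}\ \prod_{b\ne a_j}2^{|u_b|/(g-1)}=\lambda^n.
\]
In case (b), it is $O(e^{\tau(\delta)n}2^{(g-2)n}2^n)=O(\lambda^n)$ by
\eqref{eq:delta}. The remaining sets of $x_t$ can be chosen in
$2^{(g-1)n}\le\lambda^n$ ways. So the sequence belongs to a family of
size $O(4^n\lambda^{tn})$ that does not depend on $\Phi$. We have
$t(\alpha-\alpha_g)\ge2>\ln4$. By \eqref{eq:far}, for large $k$, w.h.p.\
no member of this family consists of pairwise far solutions.

\emph{Sequences that stop at length $s<t$.} Now every member of every
$N_{j,a}$ is near some $x_l$. Let $P_{j,a}$ be the set of those $l$ for
which $x_l$ is near a member of $N_{j,a}$. If $p_i\notin\bigcup_lL(x_l)$,
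then $v_i$ takes the same set of values on $N_{j,a}$ as on
$\{x_l\mid l\in P_{j,a}\}$. Hence the valuations $v(x_l)$ and the sets
$P_{j,a}$ determine each $u_a(x_j)$ up to $t\delta n$ elements. The
number of such sequences is therefore
$O(2^{sn}e^{gs\tau(t\delta)n})=O(\lambda^{sn})$. As $\alpha>\alpha_g$,
they too are w.h.p.\ excluded by \eqref{eq:far} for large $k$.
\end{proof}

\section{Satisfiability below the threshold}

\subsection{Overview of the proof}

If elimination removes every solution, then views can be ordered by the
time at which they fail. A view fails when all its solutions with some
fixed value of an unknown atom have gone, and each of these has gone
because another of its views failed earlier. So a random walk from view
to view, through solutions, has a fair chance of staying among the views
that failed first. We shall see that walks leave small sets too quickly
for this to happen. To pass from walks through all types to walks
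through solutions, we construct a weight that vanishes outside the
solutions and behaves, on average, like the constant $1$.

\subsection{Weights and their moments}

Fix $q\in[1/2,2/3]$. Let $\mu$ be the distribution on types in which all
bits are independent, $v$ is uniform, and $i\in u_a$ with probability
$q$. A type is \emph{balanced} if $\bigl||u_a|-qn\bigr|\le n^{2/3}$ for
all $a$. Under $\mu$ this fails with probability
$e^{-\Omega(n^{1/3})}$.

Let $k\ge12$. In a clause $Z$, split the $k$ literals of each agent, by
position, into six \emph{groups} of size at least $\lfloor k/6\rfloor$.
For a group $G$, let $\chi_G(x)$ be $1$ if $x$ falsifies all its
literals, and $0$ otherwise. Define $\chi_0(x)$ in the same way for the
$k$ propositional literals. Let $\pi_G$ be the product of a factor $q$
for each positive literal of $G$ and a factor $1-q$ for each negative
one. Then $\pi_G\le\zeta:=(2/3)^{\lfloor k/6\rfloor}\le1/2$. Put
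\[
 \psi_G(x)=\frac{\chi_G(x)-\pi_G}{1-\pi_G},\qquad
 f_Z(x)=\chi_0(x)\prod_G\psi_G(x),\qquad
 w(x)=\ind[x\text{ balanced}]\prod_{Z\text{ in }\Phi}(1-f_Z(x)).
\]
We have $|\psi_G|\le1$, and $f_Z(x)=1$ if $x$ falsifies $Z$. Hence
$w\ge0$, and $w(x)>0$ only if $x$ is a solution. For fixed types, define
\[
 M(x_1,\dots,x_s)=\E_\Phi\prod_{j=1}^sw(x_j).
\]
The $i$th \emph{column} of a tuple of types lists all their bits with
index $i$.

\begin{definition}
A \emph{configuration} is a random tuple $(x_1,\dots,x_s)$, independent
of $\Phi$, in which each $x_j$ has distribution $\mu$ and the columns
are independent, with a common distribution not depending on $n$.
\begin{itemize}
\item It is \emph{sparse} if there are $\eps>0$ and $\beta>\alpha$ such
  that, for each $d\ge1$, the following event has probability
  $O(e^{-\beta dn})$: all $x_j$ are balanced, and the graph on
  $\{1,\dots,s\}$ joining the near pairs has $s-d$ components.
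\item It \emph{has private agents} if for every $j$ there is an agent
  $c$ such that $u_c(x_j)$ is independent of $(u_c(x_l))_{l\ne j}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:moment}
For every sparse configuration there is $k_0$ such that
\[
 \E\,|M(x_1,\dots,x_s)-1|=O(n^{-3/2}),
\]
provided that either $k\ge k_0\ln n$, or $k\ge k_0$ and the
configuration has private agents.
\end{lemma}

\begin{proof}
For balanced types, $M=Y^m$, where
\[
 Y=1+\sum_{\emptyset\ne J\subseteq\{1,\dots,s\}}(-1)^{|J|}\Gamma_J,
 \qquad\Gamma_J=\E_Z\prod_{j\in J}f_Z(x_j).
\]
Distinct groups are independent. So $\Gamma_J$ is the product of the
factor $\E\prod_{j\in J}\chi_0(x_j)\le2^{-k}$ and one factor
$\E\prod_{j\in J}\psi_G(x_j)$ for each group. We estimate $Y$ in two
ways.

\emph{First estimate.} Fix the indices in a group $G$ of size $\ell$,
and average over its signs. Since $\E\chi_G(x)=\E\pi_G=2^{-\ell}$ and
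$|\psi_G-\chi_G|\le2\pi_G$, we have
\begin{equation}\label{eq:l1}
 \E|\psi_G(x)|\le3\cdot2^{-\ell}.
\end{equation}
The identity $\psi_G=\chi_G-\pi_G+\pi_G\psi_G$ then gives
$|\E\psi_G(x)|\le3\zeta2^{-\ell}$. If $|J|\ge2$, replace the factors
$\psi_G(x_j)$ by $\chi_G(x_j)$ one at a time. As
$\chi_G\le|\psi_G|\le1$, each replacement changes the product by at most
$2\zeta|\psi_G(x_l)|$ for some $l$. So the expectation changes by
$O(\zeta2^{-\ell})$ in total.

Multiplying over the groups, we get $\Gamma_J=O(\zeta\sigma)$ if
$|J|=1$, and
\[
 \Gamma_J=\Pr[\text{all }x_j,\ j\in J,\text{ falsify }Z]+O(\zeta\sigma)
 \qquad\text{if }|J|\ge2.
\]
By inclusion and exclusion,
$Y=1+s\sigma-\Pr[\text{some }x_j\text{ falsifies }Z]+O(\zeta\sigma)$.
Put $\eta=\zeta+e^{-\eps k}$. If the graph of near pairs has $s-d$
components, we apply \eqref{eq:union} to one type from each component
and obtain
\begin{equation}\label{eq:first}
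 |Y-1|\le\sigma(d+O(\eta)).
\end{equation}
Thus $M\le e^{\alpha n(d+O(\eta))}$. For large $k$, sparseness makes the
contribution to $\E|M-1|$ of the balanced tuples with $d\ge1$
exponentially small. Tuples with an unbalanced member have $M=0$ and
contribute $e^{-\Omega(n^{1/3})}$.

It remains to treat balanced tuples with $d=0$. Put $X=m|Y-1|$. Then
$|M-1|\le Xe^X$, and $X=O(n\eta)$ by \eqref{eq:first}. If
$k\ge k_0\ln n$ with $k_0$ large, then $X=O(n^{-2})$ and we are done.

\emph{Second estimate.} Suppose that the configuration has private
agents. Let $\omega^*$ be the distribution of a column, $\omega$ the
empirical distribution of the $n$ columns, and $\Delta$ the largest
absolute difference between their values.

Fix $J$, some $j\in J$, a private agent $c$ for $j$, and a group $G$ of
$c$, of size $\ell$. The indices in $G$ select $\ell$ independent columns
from $\omega$. The average of $\prod_{l\in J}\psi_G(x_l)$ over the signs
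is a function of these columns, bounded in absolute value by
$3\cdot2^{-\ell}$ according to \eqref{eq:l1}. If the columns were drawn
from $\omega^*$ instead, its mean would be $0$. For then, given the
signs, $\psi_G(x_j)$ would have mean $0$ and be independent of the other
factors. The $\ell$-fold products of $\omega$ and $\omega^*$ are at total
variation distance $O(k\Delta)$. So the factor of $\Gamma_J$ belonging
to $G$ is $O(2^{-\ell}k\Delta)$.

Use this bound for the six groups of $c$, and \eqref{eq:l1} for the
other groups. We get $\Gamma_J=O(\sigma(k\Delta)^6)$. Therefore, when
$d=0$,
\[
 X=O\bigl(n\min\{\eta,(k\Delta)^6\}\bigr)=O(n\eta^{1/6}k^5\Delta^5).
\]
As $\eta$ decreases exponentially in $k$, we have
$X\le n\Delta^5\le n\Delta^2$ for large $k$. Hoeffding's inequality
gives $\Pr[\sqrt n\,\Delta>z]=O(e^{-2z^2})$, and so
$\E[n\Delta^5e^{n\Delta^2}]=O(n^{-3/2})$.
\end{proof}

\subsection{Walks between views}

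For the rest of this section, let $\gamma=\alpha_g-\alpha>0$ and
\[
 q=\frac{2^{1/(g-1)}}{1+2^{1/(g-1)}}.
\]
Let $\nu$ be the distribution of $Q_a(x)$ under $\mu$; it does not
depend on $a$. To \emph{draw a type from} $(a,Q)$ is to draw it from
$\mu$ conditioned on $Q_a(x)=Q$. A balanced type $x$ with this view is
drawn with probability
\begin{equation}\label{eq:atom}
 2^{-|u_a|}\prod_{b\ne a}q^{|u_b|}(1-q)^{n-|u_b|}
 =\lambda^{-n}\,2^{-|u_a|+\sum_{b\ne a}|u_b|/(g-1)}
 \le\lambda^{-n}4^{n^{2/3}}.
\end{equation}

\begin{definition}
Let $a_0,\dots,a_t$ be agents with $a_{j-1}\ne a_j$ for all $j$. The
\emph{walk} along this sequence starts from $Q_0$ distributed as $\nu$.
For $j=1,\dots,t$, it draws $x_j$ from $(a_{j-1},Q_{j-1})$ and puts
$Q_j=Q_{a_j}(x_j)$. A \emph{double walk} consists of two such walks with
the same $(Q_0,Q_t)$, independent given this pair.
\end{definition}

A possible walk has probability
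$\prod_j\mu(x_j)/\prod_{0<j<t}\nu(Q_j)$. By symmetry, it can also be
generated backwards from $Q_t$.

Put $\kappa_r(Q,Q')=\Pr[Q_r=Q'\mid Q_0=Q]/\nu(Q')$. This is a product
over the $n$ coordinates. The vector $v(x_{j+1})$ arises from $v(x_j)$ by
resampling each coordinate with probability $q$. So, for $r\ge1$, a
coordinate contributes $1\pm(1-q)^{r-1}$ if it is fixed in both $Q$ and
$Q'$, and contributes $1$ otherwise. Also, $\nu(Q)\ge6^{-n}$ for all
$Q$. Thus
\begin{equation}\label{eq:kappa}
 \kappa_0\le6^n,\qquad
 (1-2^{1-r})^n\le\kappa_r\le(1+2^{1-r})^n\quad(r\ge1).
\end{equation}
Choose integers $h\ge2$ and $d_0\ge1$ with
\[
 \frac{1+2^{1-h}}{1-2^{1-h}}\le e^{\gamma/2},\qquad
 e^{d_0\gamma/2}\ge12,
\]
and fix the length $t=2d_0h$.

\begin{lemma}\label{lem:sparse}
The following configurations are sparse: a single type; two types drawn
independently from $(a,Q)$, where $Q$ is distributed as $\nu$; the types
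of a walk of length $t$; and the types of a double walk of length $t$.
If $g\ge3$, all of them have private agents.
\end{lemma}

\begin{proof}
In each case the columns are independent and identically distributed.
For the first two configurations, any agent other than $a$ is private.
In a walk or a double walk, take $c\notin\{a_{j-1},a_j\}$. Then the set
$u_c(x_j)$ is independent of all the other bits.

By \eqref{eq:atom}, we can choose $\eps$ so small that the following
holds for large $n$. Given a view and at most $2t$ types, the
probability that a type drawn from the view is balanced and within
distance $2t\eps n$ of one of the given types is at most
$e^{-(\alpha+3\gamma/4)n}$.

There are $O(1)$ possible partitions into components. Fix one with $s-d$
components, where $d\ge1$. In whatever order the types are exposed, $d$
of them are not the first of their component. Each of these is within
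distance $2t\eps n$ of an earlier one. For the first three
configurations, this bounds the probability in question by
$e^{-(\alpha+3\gamma/4)dn}$.

For a double walk, expose the first walk in its natural order. In the
second walk, omit the types $x'_{i+1},\dots,x'_j$, where
$0\le i\le j\le t$. Compare the conditional distribution of the
remaining types with the one obtained by taking $i$ steps forwards from
$Q_0$ and, independently, $t-j$ steps backwards from $Q_t$. The former
has density
\[
 \kappa_{j-i}(Q'_i,Q'_j)/\kappa_t(Q_0,Q_t)
\]
with respect to the latter. Under the latter, each type is drawn from a
view already exposed. So the preceding bound applies to it, provided
that all omitted types form singleton components.

If $d\ge d_0$, omit nothing. By \eqref{eq:kappa}, the density is at most
$12^n\le e^{\gamma dn/2}$. If $d<d_0$, fewer than $2d_0$ types lie in
non-singleton components. Hence the second walk has $h$ consecutive
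types in singleton components. Omit these; the density is then at most
$e^{\gamma n/2}$. In both cases we obtain sparseness with
$\beta=\alpha+\gamma/4$.
\end{proof}

From now on, $k$ is as in part 2 of Theorem~\ref{thm:main}, with $k_0$
so large that Lemma~\ref{lem:moment} applies to the finitely many
configurations just considered. Conditional expectations below are taken
over types, with $\Phi$ fixed. A \emph{facet} of a subcube is obtained by
fixing one of its free coordinates.

\begin{definition}
Put $\deg_a(Q)=\E[w(x)\mid Q_a(x)=Q]$. The pair $(a,Q)$ is \emph{good}
if $Q$ is not a single point, $\deg_a(Q)\le2$, and
\[
 \E\bigl[w(x)\ind[v(x)\in F]\bigm|Q_a(x)=Q\bigr]\ge1/4
 \quad\text{for every facet $F$ of $Q$.}
\]
Otherwise it is \emph{bad}.
\end{definition}

\begin{lemma}\label{lem:good}
W.h.p., for each agent $a$, the sum of $\nu(Q)(1+\deg_a(Q))$ over the
bad pairs $(a,Q)$ is $o(1)$.
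\end{lemma}

\begin{proof}
Let $f$ be a fixed function on types with $|f|\le1$. Draw $x$ and $x'$
independently from $(a,Q)$, with $Q$ distributed as $\nu$. By
Lemmas~\ref{lem:moment} and~\ref{lem:sparse},
\[
 \E_\Phi\E_Q\bigl(\E[f(x)(w(x)-1)\mid Q]\bigr)^2
 =\E\bigl[f(x)f(x')\bigl(M(x,x')-M(x)-M(x')+1\bigr)\bigr]=O(n^{-3/2}).
\]
Apply this to $f=1$ and to the $2n$ functions $\ind[v_i=0]$ and
$\ind[v_i=1]$. A facet has conditional probability $1/2$. So, by
Markov's inequality, the expected $\nu$-measure of the bad pairs is
$O(n^{-1/2})$. Also $\E_\Phi\E_Q\deg_a(Q)^2=O(1)$. By the
Cauchy--Schwarz inequality, the sum in the statement has expectation
$O(n^{-1/4})$.
\end{proof}

The \emph{mass} of a set $\mathcal E$ of walks along a given sequence of
agents is $\E[\ind_{\mathcal E}\prod_jw(x_j)]$.

\begin{lemma}\label{lem:expand}
W.h.p., for all sequences $a_0,\dots,a_t$ and all sets $I,I'$ of
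subcubes, the walks with $Q_0\in I$ and $Q_t\in I'$ have mass at most
$(\nu(I)\nu(I'))^{3/4}+o(1)$, uniformly in $I$ and $I'$.
\end{lemma}

\begin{proof}
Put $R=\E[\prod_jw(x_j)\mid Q_0,Q_t]$. Averaged over $\Phi$ and
$(Q_0,Q_t)$, the first two moments of $R$ are the expectations of $M$
for the walk and for the double walk. Both are $1+o(1)$. Hence w.h.p.\
$\E_{Q_0,Q_t}|R-1|=o(1)$, and it suffices to bound the unweighted
probability.

We use Bonami's hypercontractive inequality in its two-function
form~\cite[Chapter~10]{OD14}. Suppose that $v$ and $v'$ are uniform on
$\{0,1\}^n$, and that the pairs $(v_i,v'_i)$ are independent with a
common correlation in $[0,1/3]$. Then
$\E f(v)f'(v')\le\|f\|_{4/3}\|f'\|_{4/3}$ for all real functions $f,f'$.

The vectors $v(x_1)$ and $v(x_t)$ have correlation $(1-q)^{t-1}\le1/3$.
This pair, the set $u_{a_0}(x_1)$ and the set $u_{a_t}(x_t)$ are
mutually independent. Take
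\[
 f(v)=\Pr[Q_0\in I\mid v(x_1)=v],\qquad
 f'(v)=\Pr[Q_t\in I'\mid v(x_t)=v].
\]
The probability to be bounded is $\E f(v(x_1))f'(v(x_t))$. Since
$0\le f\le1$, we have $\|f\|_{4/3}\le\nu(I)^{3/4}$, and likewise for
$f'$.
\end{proof}

\subsection{Elimination leaves some solutions}

\begin{theorem}\label{thm:lower}
Under the assumptions of part 2 of Theorem~\ref{thm:main}, there is
w.h.p.\ a non-empty self-supporting set of solutions.
\end{theorem}

\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:good} and~\ref{lem:expand},
and suppose that there is no such set. We list all pairs $(a,Q)$ so that
the following holds.
\begin{quote}
$(*)$ If $Q$ is not a point, it has a facet $F$ with this property: for
every solution $x$ with $Q_a(x)=Q$ and $v(x)\in F$, some pair
$(b,Q_b(x))$ with $b\ne a$ precedes $(a,Q)$.
\end{quote}
To extend a partial list, consider the solutions $x$ none of whose pairs
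$(b,Q_b(x))$ has been listed. If there are any, they do not form a
self-supporting set. A missing witness gives an unlisted pair and a
facet as in $(*)$, and we append that pair. When no such solutions
remain, we append the remaining pairs in any order.

Fix $\rho\in(0,1)$ so small that
\begin{equation}\label{eq:rho}
 g^{t+1}(2\rho)^{3/2}<4^{-t}\rho.
\end{equation}
Let $I$ be the shortest initial segment of the list with
$\sum_{(a,Q)\in I}\nu(Q)\ge\rho$. Since $\nu(Q)\le q^n$ for all $Q$,
this sum is at most $2\rho$ for large $n$.

For $0\le j\le t$, consider the walks of length $j$ for which
$(a_0,Q_0),\dots,(a_j,Q_j)$ are all good and in $I$. Let $V_j$ be their
mass, summed over all sequences of agents. By Lemma~\ref{lem:good},
$V_0\ge\rho-o(1)$.

By $(*)$ and goodness, the one-step extensions of these walks that end
in $I$ have total mass at least $V_j/4$. Those that end in a bad pair
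have mass $o(1)$. To see this, fix the agents and regard the walk as
generated backwards. Average over $x_1$ given $Q_1$, then over $x_2$
given $Q_2$, and so on. Each of the first $j$ averages contributes a
factor $\deg_{a_i}(Q_i)\le2$. What remains is the sum of
$\nu(Q)\deg_{a_{j+1}}(Q)$ over the bad pairs $(a_{j+1},Q)$, which is
$o(1)$.

Hence $V_{j+1}\ge V_j/4-o(1)$, and so $V_t\ge4^{-t}\rho-o(1)$. But
Lemma~\ref{lem:expand} gives $V_t\le g^{t+1}(2\rho)^{3/2}+o(1)$. For
large $n$ this contradicts \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemma~\ref{lem:types} with Theorems~\ref{thm:upper}
and~\ref{thm:lower}.
\end{proof}

\section{Comparison with other thresholds}

\subsection{Small models and propositional consistency}

We have $\ln2<\alpha_g<g\ln2$. So the next theorem shows that the
threshold is explained neither by models of a fixed size nor by
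propositional inconsistency.

\begin{theorem}\label{thm:compare}
Let $g\ge2$.
\begin{enumerate}
\item If $\alpha>\ln2$, then for every $s$ and all sufficiently large
  $k$, w.h.p.\ $\C\Phi$ has no model with at most $s$ states.
\item For all sufficiently large $k$, w.h.p.\ $\Phi$ has a solution if
  $\alpha<(g+1)\ln2$, and has none if $\alpha>(g+1)\ln2$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Choose $\eps$ with $s\tau(\eps)<\alpha-\ln2$. By restricting a model
to the reachable states, we may assume that $\Phi$ holds everywhere.
Take a maximal set of states whose valuations pairwise differ in more
than $\eps n$ coordinates. Let $N\ge1$ be its size. The relations and
valuations determine all the types, and can be chosen in
$O(2^{Nn}e^{s\tau(\eps)n})$ ways. The $N$ selected types are pairwise
far, so \eqref{eq:far} and the union bound give the claim.

2. The expected number of solutions is $O(2^{(g+1)n}e^{-\alpha n})$,
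which settles the second case. In the first, define the weights with
$q=1/2$. Two independent uniform types are near with probability at most
$2^{-(g+1)n}e^{\tau(\eps)n}$. So they form a sparse configuration with
private agents. By Lemma~\ref{lem:moment}, the first two moments of the
average of $w$ over all types tend to $1$. This average is therefore
w.h.p.\ positive.
\end{proof}

\subsection{Distributed knowledge}

Write $\W_Dp$ for $\D p\vee\D\neg p$, and add
$\W_Dp_1,\dots,\W_Dp_n$ as a further kind of basic formula. Let $\Phi^D$
consist of $\lfloor\alpha2^{(g+2)k}n\rfloor$ independent random clauses
with $k$ literals of each of the $g+2$ kinds.

\begin{theorem}\label{thm:D}
Let $g\ge3$. For all sufficiently large $k$, w.h.p.\ $\C\Phi^D$ is
satisfiable if $\alpha<\alpha_g$, and unsatisfiable if
$\alpha>\alpha_g$.
\end{theorem}

\begin{proof}
Let $\alpha<\alpha'<\alpha_g$, and set every $\W_Dp_i$ to true. Each
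clause is left unsatisfied with probability $2^{-k}$, and its other
literals then form a random clause in the original sense. W.h.p.\ at
most $\alpha'2^{(g+1)k}n$ clauses are left. By Theorem~\ref{thm:lower},
they w.h.p.\ have a non-empty self-supporting set $S$ of solutions.

It remains to make distributed knowledge complete. Fix a bijection
$\iota$ from $S$ to a cyclic group. Take as states the pairs
$(x,(z_a)_{a\in\Sigma})$ with $x\in S$ and $\sum_az_a=\iota(x)$, with
valuation $v(x)$. Let $R_a$ be equality of both $Q_a(x)$ and $z_a$.
Every $R_a$-class contains a copy of each member of $S$ with the given
$a$-view, and $R_D$ is the identity. So $\Phi^D$ holds everywhere.

Now let $\alpha>\alpha_g$. A type acquires one more set,
$u_D\subseteq\bigcap_au_a$, which records the false formulae $\W_Dp_i$.
There are $(2^{g+1}+2)^n$ such types. The types of two $R_D$-related
states have the same sets $u_a$ and $u_D$, and their valuations agree
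outside $u_D$. There are $(2^{g+1}+4)^n$ such pairs. For $g\ge3$,
\eqref{eq:lambda} gives $2^{g+1}+4<e^{2\alpha}$.

With $\sigma=2^{-(g+2)k}$, estimate \eqref{eq:far} is unchanged. So is
the proof of Lemma~\ref{lem:frozen}, with $\ln(2^{g+1}+2)$ in place of
$(g+1)\ln2$ in \eqref{eq:T}. By \eqref{eq:far}, w.h.p.\ none of the pairs
just counted consists of two far solutions. Hence every type $x$ of a
reachable state in a model of $\C\Phi^D$ has
$|u_D(x)|\le|L(x)|\le\delta n$.

Run the proof of Theorem~\ref{thm:upper} with the set of these types in
place of every $S_r$. Specifying the sets $u_D$ multiplies each count by
at most $e^{t\tau(\delta)n}$. Both union bounds remain valid if $\delta$
also satisfies $t\tau(\delta)<\min\{2-\ln4,\ \alpha-\alpha_g\}$.
\end{proof}

\section{Concluding remarks}

For wide clauses and at least three agents, we have found the density at
which a random epistemic specification can no longer be common
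knowledge. Between $\alpha_g$ and $(g+1)\ln2$, consistent types exist and
the contradiction appears only during elimination. The number of rounds
needed is bounded. This does not give a fast algorithm, since a round
may involve exponentially many types.

Several questions remain open. For two agents and constant $k$ we have
not proved satisfiability up to $\alpha_2$, because the second estimate
in Lemma~\ref{lem:moment} uses a third agent at each step of a walk. Our
results also say nothing about the very short clauses used in
experiments. Finally, we expect that for $\ln2<\alpha<\alpha_g$ and large
fixed $k$ every model has exponentially many states, which is much more
than Theorem~\ref{thm:compare} proves. If so, any procedure that builds
models explicitly takes exponential time on almost all formulae of these
densities.

\end{document}
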